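# Ordered Completion for Non-Tight Formulas with Intensional Functions: A Dichotomy over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartholomew and Lee proved that the stable models of a tight formula in Clark normal form are the models of its completion, so that such formulas can be reduced to satisfiability modulo theories (SMT). We extend this theorem to formulas with positive recursion, provided that recursive terms are not nested and recursive atoms have no recursive antecedents. We define an ordered completion, which coincides with completion on tight formulas. It captures the stable models whenever the constraints used in the recursion have an independence property. Over the reals it yields a first-order translation, even for recursion through universal quantifiers. For every finite language of polynomial equations and inequalities over the reals we prove a dichotomy: either this translation is correct for all such formulas in the language, or one of them has no first-order translation, whatever auxiliary constants are used. Linear equations fall on the first side, and linear inequalities with a variable bound on the second.

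## 1 Introduction

In answer set programming modulo theories (ASPMT), rules specify the values of functions over a background theory such as real arithmetic. The reduction of ASPMT to SMT rests on the theorem on completion [Bartholomew and Lee, 2019, Theorem 4]. That theorem requires tightness: no intensional constant may depend positively on itself. Its authors name the restriction to tight programs as a limitation of the existing implementation.

Simple definitions are often not tight. The following rules define the flow at each node of a network:

$$
\begin{aligned}
\mathit{Flow}(x)=y\ &\leftarrow\ \mathit{Source}(x,y),\\
\mathit{Flow}(x)=y\ &\leftarrow\ \mathit{Join}(z,z',x)\land \mathit{Flow}(z)+\mathit{Flow}(z')=y .
\end{aligned}\tag{1}
$$

If the network has a cycle, the completion may have models in which a flow is its own justification.

For predicates, the known remedy is to order atoms by the stage at which they are derived [Fages, 1994; Niemelä, 2008; Asuncion et al., 2012; Heuer, 2025]. Two obstacles arise in ASPMT. First, an atom such as $\mathit{Flow}(z)+\mathit{Flow}(z')=y$ is not plain, that is, it is not a single equality between an intensional term and its value. Unfolding non-plain atoms can change the stable models. Second, with universal quantifiers over the reals a derivation can have uncountably many stages, so the numerical order cannot rank them.

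We overcome both obstacles for a class of formulas in Clark normal form that contains all tight ones. The class excludes nested recursive terms and recursive antecedents of recursive atoms. It is parametrized by the *language* $\Gamma$ of constraints through which recursion may pass.

- If $\Gamma$ is *independent*, stable models are characterized by an ordered completion with a well-founded order (Theorem 1). The theorem on completion is the special case without recursion.
- For independent $\Gamma$ we obtain first-order translations (Theorem 2). Integer levels suffice for existential recursion. Over the reals, one fixed sentence of linear arithmetic with uninterpreted symbols handles universal quantifiers too.
- Over the reals, if $\Gamma$ is not independent, then some formula in the class has no first-order translation at all (Theorem 3). The restriction on antecedents is needed for the same reason (Theorem 4).

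Thus, over the reals, ordered completion works for every language for which any translation works. The negative results use no complexity-theoretic assumption.

Section 2 reviews the semantics. Sections 3, 4 and 5 present the three groups of results, and Section 6 compares them with earlier work. The proofs are in the appendix.

## 2 Review: Functional Stable Models and Completion

We use first-order logic with finitely many disjoint sorts and the connectives $\bot,\land,\lor,\to$. The formula $\neg H$ abbreviates $H\to\bot$. Elements of an interpretation serve as their own names. An occurrence in a formula is *strictly positive* if it lies in the antecedent of no implication.

Fix a finite list $\mathbf c$ of *intensional* predicate and function constants. Write $J\le I$ if the interpretations $J$ and $I$ have the same universes, agree outside $\mathbf c$, and satisfy $p^J\subseteq p^I$ for all predicates $p$ in $\mathbf c$. Write $J<I$ if also $J\ne I$. For $J\le I$, define $(J,I)\models H$ as follows:

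- an atomic sentence holds if both $J$ and $I$ satisfy it;
- $\land,\lor,\forall,\exists$ are treated classically;
- $H\to K$ holds if $I\models H\to K$, and $(J,I)\models H$ implies $(J,I)\models K$.

This is the truth definition of the formula $H^*(\widehat{\mathbf c})$ of Bartholomew and Lee [2019]. Accordingly, $I$ is a *stable model* of $F$, written $I\models\mathrm{SM}[F;\mathbf c]$, if $I\models F$ and no $J<I$ satisfies $(J,I)\models F$.

A sentence $F$ is in *Clark normal form* if it is a conjunction of sentences

$$\widetilde\forall\,(G_c\to A_c),$$

one for each $c$ in $\mathbf c$. Here $\widetilde\forall$ denotes universal closure. The head $A_c$ is $c(\mathbf x)$ for a predicate and $c(\mathbf x)=y$ for a function, with distinct variables. The free variables of the body $G_c$ occur in the head, and we assume that its bound variables do not. The *completion* $\mathrm{COMP}[F;\mathbf c]$ replaces these implications by equivalences.

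The *dependency graph* has an edge from $c$ to $d$ if $d$ occurs strictly positively in $G_c$. The formula is *tight* if this graph is acyclic. We call $I$ *nontrivial* if the value sort of every intensional function has at least two elements.

**Theorem on Completion** [Bartholomew and Lee, 2019]. *If a one-sorted formula $F$ in Clark normal form is tight and $I\models\exists xy\,(x\ne y)$, then $I\models\mathrm{SM}[F;\mathbf c]$ iff $I\models\mathrm{COMP}[F;\mathbf c]$.*

A *background theory* $\mathcal T$ fixes the universes and the meaning of some non-intensional constants. A *$\mathcal T$-translation* of $F$ is a first-order sentence $\Psi$, possibly with auxiliary predicate and function constants, with the following property: an interpretation that conforms to $\mathcal T$ is a stable model of $F$ iff it can be expanded to a model of $\Psi$.

## 3 Extending Completion to Non-Tight Formulas

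### 3.1 Recursion through Templates

Let $[c]$ be the strongly connected component of $c$ in the dependency graph. An occurrence of an atomic formula in $G_c$ is *recursive* if it is strictly positive and contains a member of $[c]$. So $F$ is tight iff it has no recursive occurrences.

A *template* is an atomic formula $\gamma(\mathbf u;\mathbf w)$ without intensional constants, whose variables are divided into *recursive variables* $\mathbf u$ and *parameters* $\mathbf w$. A *language* is a finite set of templates that contains $u=w$ for each sort and is closed under turning a recursive variable into a parameter. Every finite set of templates generates a language. The least language is denoted by $\Gamma_0$.

**Definition 1.** A formula in Clark normal form is a *$\Gamma$-formula* if every body $G_c$ satisfies two conditions.

- **(F1)** Each recursive occurrence has one of the forms
$$p(\mathbf t)\qquad\text{or}\qquad\gamma(f_1(\mathbf t_1),\dots,f_k(\mathbf t_k);\mathbf s),\tag{2}$$
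where $\gamma\in\Gamma$, the constants $p,f_1,\dots,f_k$ belong to $[c]$, and the terms $\mathbf t,\mathbf t_i,\mathbf s$ contain no member of $[c]$.
- **(F2)** If a recursive occurrence lies in the consequent of a subformula $H\to K$, then no member of $[c]$ occurs strictly positively in $H$.

It has *existential recursion* if no recursive occurrence is in the scope of a universal quantifier of its body.

Every tight formula in Clark normal form is a $\Gamma_0$-formula, whatever its bodies are. The Clark normal form of (1) is a $\Gamma$-formula for the language generated by $u_1+u_2=w$.

### 3.2 Independent Languages

Fix an interpretation $I$, and let $\kappa(I)$ be the least infinite cardinal that bounds the sizes of all its sorts. Let $U$ be a set of sorted *unknowns*. An *assignment* gives each unknown a value of its sort.

An *instance* over $U$ is obtained from a template by substituting unknowns, not necessarily distinct, for the recursive variables and elements for the parameters. It is *valid* if every assignment satisfies it.

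**Definition 2.** A language is *independent* in $I$ if, for every set $U$ of at most $\kappa(I)$ unknowns and every assignment $a$, there is an assignment $b$ such that every instance satisfied by both $a$ and $b$ is valid.

In other words, the non-valid instances that hold at $a$ can all be falsified at once.

**Proposition 1.** *A language is independent in $I$ if each of its templates is of one of the following kinds, where $r$ and $s$ are functions of the parameters and arithmetic is standard:*

(a) *$u=w$, or a template without recursive variables;*

(b) *an integer equation equivalent to $n_1u_1+\dots+n_ku_k=s(\mathbf w)$ with integer constants $n_i$, provided that $\kappa(I)=\aleph_0$;*

(c) *a real equation equivalent to*
$$h_1(u_1)+\dots+h_k(u_k)=s(\mathbf w)\quad\text{or}\quad r(\mathbf w)\,h_1(u_1)\cdots h_k(u_k)=s(\mathbf w)$$
*with fixed real polynomials $h_i$, provided that $\kappa(I)=2^{\aleph_0}$.*

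In particular, $\Gamma_0$ is independent in every interpretation.

### 3.3 Ordered Completion

Add a sort of *levels*, a binary predicate $\prec$ on levels, and for each $c$ a function $\ell_c$ from the argument tuples of $c$ to levels. For a level term $\lambda$, let $G_c^\lambda$ be the result of replacing the recursive occurrences (2) in $G_c$ as follows. The first form becomes

$$p(\mathbf t)\land\ell_p(\mathbf t)\prec\lambda.$$

The second becomes, with fresh variables $z_i$,

$$
\forall z_1\dots z_k\Big(\bigwedge_i\big(\ell_{f_i}(\mathbf t_i)\prec\lambda\to z_i=f_i(\mathbf t_i)\big)\land\bigwedge_{i<j,\ f_i=f_j}\big(\mathbf t_i=\mathbf t_j\to z_i=z_j\big)\ \to\ \gamma(\mathbf z;\mathbf s)\Big).\tag{3}
$$

Formula (3) says that the function values below level $\lambda$ already guarantee the atom. The *ordered completion* of $F$ is

$$\mathrm{OC}[F;\mathbf c]\ =\ F\land\bigwedge_{c}\widetilde\forall\,\big(A_c\to G_c^{\ell_c(\mathbf x)}\big).$$

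For a fixed language, its size is at most quadratic in the size of $F$.

**Theorem 1.** *Let $F$ be a $\Gamma$-formula, and let $I$ be a nontrivial interpretation in which $\Gamma$ is independent. Then $I\models\mathrm{SM}[F;\mathbf c]$ iff $I$ has an expansion that satisfies $\mathrm{OC}[F;\mathbf c]$ and interprets $\prec$ as a well-founded relation. For a stable model, the levels can be taken to be at most $\kappa(I)$ ordinals in their usual order. They can be taken to be natural numbers if $F$ has existential recursion.*

If $F$ is tight, nothing is replaced and $\mathrm{OC}[F;\mathbf c]$ is equivalent to $\mathrm{COMP}[F;\mathbf c]$. Taking $\Gamma=\Gamma_0$, we recover the theorem on completion.

**Example 1.** For (1), formula (3) is equivalent to

$$\mathit{Flow}(z)+\mathit{Flow}(z')=y\ \land\ \ell(z)\prec\ell(x)\ \land\ \ell(z')\prec\ell(x).$$

Take two nodes $m,n$, with only $\mathit{Source}(m,0)$ and $\mathit{Join}(m,n,n)$ true. The completion allows every value of $\mathit{Flow}(n)$. The ordered completion requires $\ell(n)\prec\ell(n)$, so there is no stable model.

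**Example 2.** It would be wrong to require that all recursive terms of an atom have lower levels. Over the reals, consider

$$\forall y\,(y=0\land f\times g=0\to f=y)$$

with only $f$ intensional. The interpretation with $f=g=0$ is stable, although $f$ occurs in its own support. Formula (3) reduces to $\forall z\,(z\times g=0)$ and accepts it. Unfolding the atom into $\exists x\,(f=x\land x\times g=0)$ loses this stable model.

## 4 Turning Non-Tight ASPMT Formulas into SMT

To obtain a translation, it remains to express well-foundedness. Consider the $\Gamma_0$-formula

$$\forall x\,\big(\forall y\,(\mathit{Edge}(y,x)\to p(y))\to p(x)\big).\tag{4}$$

An interpretation in which $p$ holds everywhere is stable iff $\mathit{Edge}$ is well-founded. If $\mathit{Edge}$ well-orders the reals, the levels cannot be real numbers in their usual order, because every well-ordered set of reals is countable.

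We use an uninterpreted $\prec$ instead. Let $\mathit{hd},\mathit{tl},\mathit{len}$ be new unary real functions, and let $\mathit{In}(x)$ stand for $0\le x\le1$. The sentence $\mathrm{WF}$ is the conjunction of:

- **(W1)** the $\varepsilon$–$\delta$ statement that $\mathit{hd}$ and $\mathit{tl}$ are continuous;
- **(W2)** $\forall yz\,\big(\mathit{In}(y)\land\mathit{In}(z)\to\exists x\,(\mathit{In}(x)\land\mathit{hd}(x)=y\land\mathit{tl}(x)=z)\big)$;
- **(W3)** $\forall xy\,(x\prec y\to\mathit{In}(x))$;
- **(W4)** $\forall x\,\big(\mathit{len}(x)\ge0\land(\mathit{hd}(\mathit{tl}(x))\prec\mathit{hd}(x)\to\mathit{len}(\mathit{tl}(x))+1\le\mathit{len}(x))\big)$.

The first two conditions describe a space-filling curve. They make every infinite sequence in $[0,1]$ the sequence of heads of some real number. The last condition says that none of these sequences descends forever. Only linear arithmetic is used.

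**Theorem 2.** *Let $\Gamma$ be a language over the signature of $\mathcal T$ that is independent in $\mathcal T$. Let $F$ be a $\Gamma$-formula whose intensional functions have value sorts with at least two elements.*

(a) *Suppose that $\mathcal T$ includes linear arithmetic over the integers or the reals, and $F$ has existential recursion. Then $\mathrm{OC}[F;\mathbf c]$, with numbers as levels and $x\prec y$ read as $0\le x\land x+1\le y$, is a $\mathcal T$-translation of $F$.*

(b) *Suppose that $\mathcal T$ includes linear arithmetic over the reals and has no sort with more than $2^{\aleph_0}$ elements. Then $\mathrm{OC}[F;\mathbf c]\land\mathrm{WF}$, with reals as levels, is a $\mathcal T$-translation of $F$.*

**Remark 1.** Part (b) has no analogue over the integers or the rationals. On a countably infinite universe, a translation of (4) would make the set of well-founded relations the projection of a Borel set, hence analytic. That set is not analytic [Kechris, 1995, Section 27.A].

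## 5 A Dichotomy over the Reals

Let $\mathcal R$ be the one-sorted theory of the reals, with all real numerals, $+,-,\times$, and the comparisons $<,\le,>,\ge$. Its templates are the polynomial equations and inequalities.

For a language $\Gamma$ over this signature, let $F_\Gamma$ be

$$\forall xy\,(y=g(x)\land B\to f(x)=y),$$

where $B$ is the sentence

$$
\exists r\Big(D(r)\land\forall s\Big(E(r,s)\to\bigvee_{\gamma\in\Gamma}\exists\mathbf z\mathbf w\,\big(M_\gamma(s,\mathbf z,\mathbf w)\land\gamma(f(z_1),\dots,f(z_k);\mathbf w)\big)\Big)\Big).
$$

Only $f$ is intensional, and $F_\Gamma$ is a $\Gamma$-formula.

**Theorem 3.** *For every language $\Gamma$ over the signature of $\mathcal R$, exactly one of the following holds.*

(a) *$\Gamma$ is independent in $\mathcal R$, and $\mathrm{OC}[F;\mathbf c]\land\mathrm{WF}$ is an $\mathcal R$-translation of every $\Gamma$-formula $F$.*

(b) *$\Gamma$ is not independent in $\mathcal R$, and $F_\Gamma$ has no $\mathcal R$-translation.*

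For linear constraints the boundary can be read off the syntax.

**Corollary 1.** *Let $\Gamma$ be generated by finitely many templates $a_1u_1+\dots+a_ku_k\bowtie w$, where $k\ge1$, the $a_i$ are nonzero real constants, and $\bowtie$ is one of $=,<,\le,>,\ge$. Then all $\Gamma$-formulas have $\mathcal R$-translations iff all the generating templates are equations.*

So recursion through $f(x)+f(z)=y$ can always be reduced to SMT over the reals, whereas recursion through $f(x)\le y$ in general cannot.

**Example 3.** The language generated by $u_1\times u_2=w$ falls under (a), by Proposition 1. The language generated by $u_1\times u_2=u_3$ falls under (b). To see this, give two unknowns $x,x'$ the value $0$. The instances $x=0$ and $x\times\xi=x'$, for $\xi\in\mathbb R$, hold at this assignment and are not valid. Every assignment satisfies one of them.

Condition (F2) cannot be dropped, even without intensional functions.

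**Theorem 4.** *Some formula in Clark normal form, with one intensional unary predicate and no intensional functions, satisfies (F1) for $\Gamma_0$ and has no $\mathcal R$-translation.*

## 6 Comparison with Other Approaches to Non-Tight Programs

### 6.1 Relation to Level Mappings

The idea of Theorem 1 goes back to well-supported models [Fages, 1994]. Ordered completion is due to Asuncion et al. [2012], who treated normal programs on finite structures. Heuer [2025] extended it to infinite stable models of mini-gringo programs, using natural-number levels. Level rankings [Niemelä, 2008] also underlie SMT translations of non-tight constraint answer set programs [Dhakal and Lierler, 2026], in which the numerical variables are not intensional. Local tightness [Fandinno et al., 2024] retains ordinary completion but excludes circular dependencies between ground atoms.

For plain formulas with existential recursion, Theorem 2(a) is essentially what these methods give after functions are replaced by predicates, and we claim no novelty for that case. The replacement is not available for non-plain formulas. Cabalar et al. [2026] can unfold arbitrary atoms for *rigid* functions, but Example 2 shows that this fails for the functions considered here.

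That well-foundedness becomes first-order once sequences of reals are coded is standard in descriptive set theory [Moschovakis, 1980]. The sentence $\mathrm{WF}$ is an explicit way to obtain such a coding in linear arithmetic. Zhang and Zhang [2014] showed that normal programs have no first-order translation over the class of all infinite structures. Their compactness argument does not apply to a fixed background theory.

### 6.2 Relation to Generalized Atoms

Formula (3) adapts conditional satisfaction [Son et al., 2007] from sets of atoms to function values. Definition 2 is a localized, infinitary form of the independence of negative constraints [Lassez and McAloon, 1989].

The closest precedent for Theorem 3 is the result of Alviano and Faber [2013] that convexity is the complexity boundary for generalized atoms in finite programs. Theorem 3 concerns first-order formulas with real-valued intensional functions, and it excludes translations unconditionally. Its proof uses the saturation technique of Eiter and Gottlob [1995]. It also uses a coding device of the kind known from the incompactness of powers of $\mathbb N$ [Mycielski, 1964].

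## 7 Conclusion

We extended the theorem on completion to $\Gamma$-formulas over independent languages. Over the reals, independence is exactly the condition under which all $\Gamma$-formulas have first-order translations.

Theorem 2(b) is a result about expressibility over the standard reals, and we do not claim that current solvers handle $\mathrm{WF}$. Part (a) is the form suited to implementation. We leave open whether independence is decidable for polynomial languages, and which forms of nested recursive terms can be admitted.

## Appendix A Proofs

We work in ZFC.

### A.1 Proof of Proposition 1

The recursive variables of each template have a single sort, so we can define $b$ one sort at a time. An instance without unknowns that holds at $a$ is valid. On a sort to which only (a) applies, choose $b(x)\ne a(x)$ for all $x$. If the sort is a singleton, all its instances are valid.

For (b), enumerate the integer unknowns as $x_0,x_1,\dots$. Let $N\ge2$ exceed $\sum_i|n_i|$ for every template, and put $b(x_j)=a(x_j)+N^j$. Suppose that $a$ and $b$ satisfy an instance in which $x_j$ has total coefficient $m_j$. Then $\sum_jm_jN^j=0$ and $|m_j|<N$. The first nonzero $m_j$ would be divisible by $N$, so all $m_j$ vanish. Hence the instance is valid.

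For (c), let $K$ be the countable field generated by the coefficients of all the $h_i$. Well-order the real unknowns so that each has fewer than $2^{\aleph_0}$ predecessors. Recursively choose $b(x)$ transcendental over

$$K_x=K\big(\{a(y):y\le x\}\cup\{b(y):y<x\}\big).$$

This is possible because $|K_x|<2^{\aleph_0}$. The values of $b$ are then algebraically independent over $K$.

Every instance is equivalent to $\rho P=\sigma$, where $\rho,\sigma\in\mathbb R$ and $P$ is a polynomial over $K$ in the unknowns. Suppose that it is not valid and that $a$ and $b$ both satisfy it. Then $\rho\ne0$, $P$ is not constant, and $P(b)=P(a)$. Let $x$ be the last unknown on which $P$ depends. The leading coefficient of $P$ in $x$ does not vanish at $b$, and $P(a)\in K_x$. Thus $b(x)$ is algebraic over $K_x$, a contradiction. ∎

### A.2 Proof of Theorem 1

Fix $I$. A *cell* is a pair $\alpha=(c,\boldsymbol\xi)$, where $c$ is an intensional function and $\boldsymbol\xi$ is a tuple of arguments, or $c$ is an intensional predicate and $I\models c(\boldsymbol\xi)$. There are at most $\kappa(I)$ cells.

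The *body* $B_\alpha$ of a cell is $G_c(\boldsymbol\xi,c^I(\boldsymbol\xi))$ for a function and $G_c(\boldsymbol\xi)$ for a predicate. For $J\le I$, let $\Delta(J)$ be the set of cells at which $J$ differs from $I$. Thus $J<I$ iff $\Delta(J)\ne\emptyset$.

**Lemma 1.** *Let $J\le I$, let $H$ be a sentence, and let $F$ be in Clark normal form.*

(a) *If $(J,I)\models H$, then $I\models H$.*

(b) *The converse holds if $J$ and $I$ agree on all constants that occur strictly positively in $H$.*

(c) *If $I\models F$, then $(J,I)\models F$ iff no $\alpha\in\Delta(J)$ satisfies $(J,I)\models B_\alpha$.*

**Proof.** Parts (a) and (b) follow by induction on $H$. The only case that needs comment is an implication $H_1\to H_2$ in (b). If $I$ satisfies it and $(J,I)\models H_1$, then $I\models H_1$ by (a). So $I\models H_2$, and $(J,I)\models H_2$ by the induction hypothesis.

For (c), consider a ground instance of $G_c\to A_c$ whose body holds in $(J,I)$. By (a), $I$ satisfies the body and hence the head. So the body is $B_\alpha$ for the cell $\alpha$ named in the head. The head holds in $(J,I)$ iff $\alpha\notin\Delta(J)$. ∎

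Now let $F$ be a $\Gamma$-formula and $S$ a component of its dependency graph. A *part* for $S$ is a ground instance of a strictly positive subformula occurrence of some $G_c$ with $c\in S$. For a set $X$ of cells and a part $H$, define $X\Vdash H$ as follows.

- If $H$ contains no recursive occurrence, $X\Vdash H$ iff $I\models H$.
- For a recursive $p(\mathbf t)$, $X\Vdash p(\mathbf t)$ iff $(p,\mathbf t^I)\in X$.
- For a recursive $\gamma(f_1(\mathbf t_1),\dots,f_k(\mathbf t_k);\mathbf s)$, put $\alpha_i=(f_i,\mathbf t_i^I)$. Form an instance $H_X$ by using $\mathbf s^I$ for the parameters and replacing each $u_i$ by the value of $\alpha_i$ in $I$ if $\alpha_i\in X$, and by the unknown $\alpha_i$ otherwise. Then $X\Vdash H$ iff $H_X$ is valid.
- In the remaining cases, $\land,\lor,\forall,\exists$ are treated classically, and $X\Vdash H_1\to H_2$ iff $I\not\models H_1$ or $X\Vdash H_2$.

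This relation is monotone in $X$ and depends only on the cells of $S$ in $X$. Also, $X\Vdash H$ implies $I\models H$.

Write $\ell(\alpha)$ for $\ell_c(\boldsymbol\xi)$. Comparing the definition with (3), we see that an expansion of $I$ satisfies $\mathrm{OC}[F;\mathbf c]$ iff $I\models F$ and

$$\{\beta:\ell(\beta)\prec\ell(\alpha)\}\Vdash B_\alpha\quad\text{for every cell }\alpha.\tag{5}$$

**Lemma 2.** *Let $X$ be a set of cells of $S$, and let $U$ consist of the other cells of $S$.*

(a) *Suppose that $J\le I$ agrees with $I$ on $X$ and on all constants outside $S$ that are reachable from $S$. Then $X\Vdash H$ implies $(J,I)\models H$ for every part $H$ for $S$.*

(b) *Suppose that $I$ is nontrivial and $\Gamma$ is independent in $I$. Then some $J\le I$ has $\Delta(J)=U$ and is such that $(J,I)\models H$ implies $X\Vdash H$ for every part $H$ for $S$.*

**Proof.** (a) We use induction on $H$. If $H$ has no recursive occurrence, its strictly positive intensional constants lie outside $S$ and are reachable from $S$. So Lemma 1(b) applies.

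For a recursive atom, $J$ and $I$ agree on the terms $\mathbf t,\mathbf t_i,\mathbf s$, by (F1). The case $p(\mathbf t)$ follows at once. In the template case, the valid instance $H_X$ holds at the values given by $I$ and at those given by $J$. So both satisfy $H$.

The cases $\land,\lor,\forall,\exists$ are immediate. If $X\Vdash H_1\to H_2$, then $I$ satisfies this implication. If moreover $(J,I)\models H_1$, then $I\models H_1$. So $X\Vdash H_2$, and hence $(J,I)\models H_2$.

(b) Regard the function cells of $U$ as unknowns, and let $a$ give their values in $I$. Take $b$ from Definition 2. The instance $\alpha=a(\alpha)$ is not valid, so $b(\alpha)\ne a(\alpha)$ for every unknown $\alpha$. Obtain $J$ from $I$ by assigning the values $b$ and making the predicate cells of $U$ false. Then $\Delta(J)=U$.

Again we use induction on $H$. If $H$ has no recursive occurrence, apply Lemma 1(a). For a recursive atom, $J$ and $I$ agree on $\mathbf t,\mathbf t_i,\mathbf s$. If $(J,I)\models p(\mathbf t)$, the corresponding cell is not in $U$, so it is in $X$. If $(J,I)$ satisfies a template atom $H$, then both $a$ and $b$ satisfy $H_X$. By the closure property of languages, $H_X$ is an instance of a template of $\Gamma$. It is therefore valid.

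The cases $\land,\lor,\forall,\exists$ are immediate. Finally, suppose that $(J,I)\models H_1\to H_2$, that $H_2$ contains a recursive occurrence, and that $I\models H_1$. The interpretations differ only on $S$, so (F2) and Lemma 1(b) give $(J,I)\models H_1$. Hence $(J,I)\models H_2$, and so $X\Vdash H_2$. ∎

**Proof of Theorem 1.** ($\Leftarrow$) Assume $I\models F$ and (5), with $\prec$ well-founded. Let $J<I$. Among the components that have a cell in $\Delta(J)$, choose one, $S$, from which no other is reachable. Among the cells of $S$ in $\Delta(J)$, choose $\alpha$ of $\prec$-minimal level.

Let $X$ be the set of cells of $S$ whose level is $\prec\ell(\alpha)$. Then $X$ is disjoint from $\Delta(J)$. By (5) and Lemma 2(a), $(J,I)\models B_\alpha$. By Lemma 1(c), $(J,I)\not\models F$. Hence $I$ is stable.

($\Rightarrow$) Let $I$ be stable. For each component $S$ and each ordinal $\nu$, define

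$$Y_\nu=\Big\{\alpha\text{ a cell of }S:\ \bigcup_{\mu<\nu}Y_\mu\Vdash B_\alpha\Big\}.$$

The sequence increases and is eventually constant. Its final value $X$ contains every cell $\alpha$ of $S$ with $X\Vdash B_\alpha$.

Suppose that the set $U$ of remaining cells of $S$ is nonempty. Lemma 2(b) gives $J<I$ with $\Delta(J)=U$ and $(J,I)\not\models B_\alpha$ for all $\alpha\in U$. By Lemma 1(c), this contradicts stability.

So every cell lies in some $Y_\nu$. Let $\ell(\alpha)$ be the least such $\nu$, and give level $0$ to false atoms. Then (5) holds, and at most $\kappa(I)$ ordinals are used.

If $F$ has existential recursion, induction on $H$ shows that $X\Vdash H$ implies $X'\Vdash H$ for some finite $X'\subseteq X$. Therefore $Y_\omega=\bigcup_{n<\omega}Y_n$, and all levels are finite. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *In every model of $\mathrm{WF}$ over the reals, $\prec$ is well-founded. Conversely, every well-founded relation on $[0,1]$ is the interpretation of $\prec$ in such a model.*

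**Proof.** Suppose that $y_{i+1}\prec y_i$ for all $i$ in a model of $\mathrm{WF}$. By (W3), after dropping the first term we may assume that all $y_i$ are in $[0,1]$. The sets

$$C_n=\{x\in[0,1]:\mathit{hd}(\mathit{tl}^{\,i}(x))=y_i\text{ for all }i\le n\}$$

decrease and are closed by (W1). They are nonempty: start from $x_{n+1}=0$, and use (W2) to choose $x_n,\dots,x_0\in[0,1]$ with $\mathit{hd}(x_i)=y_i$ and $\mathit{tl}(x_i)=x_{i+1}$. By compactness, some $x$ belongs to all $C_n$. Then (W4) gives $\mathit{len}(x)\ge n$ for every $n$, which is impossible.

Conversely, let $(\mathit{hd},\mathit{tl})$ be Peano's continuous map of $[0,1]$ onto $[0,1]^2$, extended continuously to $\mathbb R$. Let $\mathit{len}(x)$ be the least $n$ for which $\mathit{hd}(\mathit{tl}^{\,n+1}(x))\prec\mathit{hd}(\mathit{tl}^{\,n}(x))$ fails. It exists by well-foundedness, and (W1)–(W4) hold. ∎

**Proof of Theorem 2.** In (a), the relation $0\le x\land x+1\le y$ is well-founded and agrees with $<$ on the natural numbers. So Theorem 1 gives both directions.

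In (b), a model of the translation yields a stable model by Lemma 3 and Theorem 1. Given a stable model, inject the at most $2^{\aleph_0}$ ordinals from Theorem 1 into $[0,1]$. Let $\prec$ be the image of their order, and apply Lemma 3. ∎

### A.4 Proof of Theorem 3

If $\Gamma$ is independent, Theorem 2(b) applies. For the other case, we first give a criterion for the non-existence of a translation and then show that $F_\Gamma$ meets it.

Let $V=\mathbb R\times\{0,1\}$. A *nogood* is a function from a finite subset of $V$ to $\mathbb N$. There are $2^{\aleph_0}$ nogoods. A *solution* of a set $\mathcal N$ of nogoods is a function $v:V\to\mathbb N$ that extends no member of $\mathcal N$. Any condition on finitely many values of $v$ can be imposed by a set of nogoods.

A *test* for $F$ is a family of interpretations $I_{\mathcal N}$ conforming to $\mathcal R$, one for each set $\mathcal N$ of nogoods, such that:

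- they agree on all constants except a unary predicate $D$;
- for each $r$, the truth of $D(r)$ depends only on the membership in $\mathcal N$ of a fixed finite set of nogoods;
- $I_{\mathcal N}$ is a stable model of $F$ iff $\mathcal N$ has no solution.

**Lemma 4.** *A formula that has a test has no $\mathcal R$-translation.*

**Proof.** Suppose that $\Psi$ is a translation. Replacing functions by their graphs, we may assume that its auxiliary constants are predicates. We may also assume that it uses only $\neg,\land,\exists$.

Fix a bijection $r\mapsto\nu_r$ from $\mathbb R$ to the nogoods. For $R\subseteq\mathbb R$ with characteristic function $\chi_R$, say that $v$ *matches* $R$ if $v(r,0)=\chi_R(r)$ for all $r$. Put

$$\mathcal N(R)=\{\nu_r:r\in R\}\cup\big\{\{(r,0)\mapsto n\}:r\in\mathbb R,\ n\ne\chi_R(r)\big\}.$$

Whether a given nogood belongs to $\mathcal N(R)$ depends on at most two values of $\chi_R$. So each truth value $D(r)$ in $I_{\mathcal N(R)}$ depends on finitely many.

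We construct a set $\mathcal M$ of nogoods such that, for every $R$,

$$\mathcal M\text{ has a solution matching }R\iff I_{\mathcal N(R)}\text{ expands to a model of }\Psi.\tag{6}$$

Use distinct members of $\mathbb R\times\{1\}$ as the following variables:

- one for each auxiliary predicate and each tuple of real arguments;
- $[\theta]$ for each ground instance $\theta$ of a subformula of $\Psi$;
- for each existential such $\theta$, variables $d_{\theta,n}$ for $n\in\mathbb N$ and $e_{\theta,s}$ for $s\in\{0,1\}^{\mathbb N}$.

Fix a bijection $\pi:\{0,1\}^{\mathbb N}\to\mathbb R$. Let $\mathcal M$ impose the following conditions, each of which concerns finitely many variables.

1. Every variable other than the $e_{\theta,s}$ has value $0$ or $1$, and $[\Psi]=1$.
2. For atomic $\theta$, $[\theta]$ is its truth value. Ground terms have values independent of $R$. So this truth value is a constant, or the variable of an auxiliary atom, or a function of finitely many variables $(r,0)$.
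3. $[\neg\theta]=1-[\theta]$ and $[\theta\land\theta']=\min([\theta],[\theta'])$.
4. For $\theta=\exists x\,\theta'(x)$ and each real $\xi$, $[\theta'(\xi)]\le[\theta]$.
5. For the same $\theta$ and all $s,n$, the following do not all hold:
$$[\theta]=1,\qquad[\theta'(\pi(s))]=0,\qquad e_{\theta,s}=n,\qquad d_{\theta,n}=s_n.$$

Take a solution matching $R$, and read off the auxiliary predicates. Apply condition 5 with $s=(d_{\theta,n})_{n}$ and $n=e_{\theta,s}$. It shows that $[\theta]=1$ implies $[\theta'(\pi(s))]=1$. By induction, every $[\theta]$ is the truth value of $\theta$, so $\Psi$ holds.

Conversely, take an expansion that satisfies $\Psi$, and assign the truth values. For each true existential $\theta$, choose a witness $\pi(s^*)$ and put $d_{\theta,n}=s^*_n$. For $s\ne s^*$, let $e_{\theta,s}$ be a position at which $s$ and $s^*$ differ. Give all remaining variables in $\mathbb R\times\{1\}$ the value $0$. This yields a solution matching $R$, which proves (6).

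Now let $R=\{r:\nu_r\in\mathcal M\}$. The solutions of $\mathcal N(R)$ are exactly the solutions of $\mathcal M$ that match $R$. By (6), $\mathcal N(R)$ has a solution iff $I_{\mathcal N(R)}$ is stable. By the definition of a test, this holds iff $\mathcal N(R)$ has no solution, a contradiction. ∎

Assume from now on that $\Gamma$ is not independent. Say that a set of instances *covers* if every assignment satisfies one of its members. By assumption, there are a set $U$ with $|U|\le2^{\aleph_0}$ and an assignment $a$ such that the set $\mathcal C$ of non-valid instances true at $a$ covers.

**Lemma 5.** *There are subsets $\mathcal C_0,\mathcal C_1,\dots$ of $\mathcal C$ such that none of them covers, but their union does.*

**Proof.** If a finite subset of $\mathcal C$ covers, take its singletons, followed by empty sets. Otherwise the compactness theorem gives an elementary extension $\mathbb R^*$ of $\mathbb R$ and an assignment $b^*:U\to\mathbb R^*$ that falsifies every member of $\mathcal C$. Choose $U_0\subseteq U$ such that $z^*=b^*|_{U_0}$ lists, without repetition, a transcendence basis of $\mathbb R(b^*(U))$ over $\mathbb R$.

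For each $x\in U$ there are $j$ and a real polynomial $P_x(z,Z)$, involving finitely many coordinates of $z$, such that $P_x(z^*,Z)$ is nonzero and $b^*(x)$ is its $j$-th smallest root in $\mathbb R^*$. For $z\in\mathbb R^{U_0}$, define $b_z(x)$ to be the $j$-th smallest real root of $P_x(z,Z)$. If that polynomial is zero or has fewer than $j$ real roots, put $b_z(x)=0$. This definition is first-order, and in $\mathbb R^*$ it gives $b_{z^*}=b^*$.

Let $C\in\mathcal C$. The statement that $b_z$ falsifies $C$ is a first-order condition on finitely many coordinates of $z$. By quantifier elimination [Tarski, 1951], it is a Boolean combination of sign conditions on finitely many nonzero real polynomials. It holds at $z^*$, where none of these polynomials vanishes. The set of real $z$ at which they have the same signs as at $z^*$ is open, and it is nonempty by elementarity. So $b_z$ falsifies $C$ for all $z$ in a nonempty open subset of $\mathbb R^{U_0}$.

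A product of at most $2^{\aleph_0}$ separable spaces is separable, by the Hewitt–Marczewski–Pondiczery theorem [Engelking, 1989, Theorem 2.3.15]. Let $z_0,z_1,\dots$ be dense in $\mathbb R^{U_0}$. Let $\mathcal C_n$ consist of the members of $\mathcal C$ falsified by $b_{z_n}$. No $\mathcal C_n$ covers, and their union is $\mathcal C$. ∎

**Lemma 6.** *$F_\Gamma$ has a test.*

**Proof.** Take $2^{\aleph_0}$ disjoint copies of $U$, and identify their unknowns with distinct nonzero reals. Every function $\mathbb R\to\mathbb R$ then induces an assignment on each copy. For $\mathcal D\subseteq\mathcal C$, write $\mathcal D(i)$ for the possibly infinite disjunction of the members of $\mathcal D$ on copy $i$.

An *item* is a pair $(\Phi,\mathcal N')$, where $\Phi$ is a conjunction of such disjunctions and $\mathcal N'$ is a finite set of nogoods. It is *active* for $\mathcal N$ if $\mathcal N'\subseteq\mathcal N$. We choose at most $2^{\aleph_0}$ items, using at most $2^{\aleph_0}$ disjunctions, so that for every $\mathcal N$,

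$$\mathcal N\text{ has no solution}\iff\text{every function }\mathbb R\to\mathbb R\text{ satisfies the formula of some active item.}\tag{7}$$

Put $\mathcal D_n=\mathcal C_0\cup\dots\cup\mathcal C_n$.

*Case 1: some $\mathcal D_n$ covers.* Take the least such index $n_0$, which is positive. Put $\mathcal P=\mathcal D_{n_0-1}$ and $\mathcal Q=\mathcal C_{n_0}$. Neither set covers, but their union does. So each of the two disjunctions can be made true with the other false.

Index the copies by $V\times\mathbb N$. The items are

$$\Big(\bigwedge_{n\in\mathbb N}\mathcal Q(i,n),\ \emptyset\Big)\quad\text{for }i\in V,\qquad\Big(\bigwedge_{i\in\operatorname{dom}\nu}\mathcal P(i,\nu(i)),\ \{\nu\}\Big)\quad\text{for each nogood }\nu.$$

Given a solution $v$, make only $\mathcal P$ true on the copies $(i,v(i))$, and only $\mathcal Q$ true on the others. Then no active item is satisfied.

Conversely, suppose that a function satisfies no active item. For each $i$, choose $v(i)$ with $\mathcal Q(i,v(i))$ false. Then $\mathcal P(i,v(i))$ is true for all $i$. Hence $v$ extends no member of $\mathcal N$.

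*Case 2: no $\mathcal D_n$ covers.* Index the copies by $V$. The items are the pairs

$$\Big(\bigwedge_{i\in\operatorname{dom}m}\mathcal D_{m(i)}(i),\ \mathcal N'\Big),$$

where $m$ maps a finite subset of $V$ to $\mathbb N$, the set $\mathcal N'$ is finite, and every $v:V\to\mathbb N$ with $v\le m$ on $\operatorname{dom}m$ extends a member of $\mathcal N'$.

Given a solution $v$, falsify $\mathcal D_{v(i)}$ on each copy $i$. The sets $\mathcal D_n$ increase, so a satisfied item has $v<m$ on $\operatorname{dom}m$. Then $v$ extends a member of $\mathcal N'$, so the item is not active.

Conversely, suppose that $\mathcal N$ has no solution, and take any function. Since $\bigcup_n\mathcal D_n$ covers, the function satisfies $\mathcal D_{\beta(i)}(i)$ for all $i$, for a suitable $\beta:V\to\mathbb N$. The nogoods in $\mathcal N$ define an open cover of the compact space $\prod_{i\in V}\{0,\dots,\beta(i)\}$. Let $\mathcal N'$ be a finite subcover, and let $m$ be the restriction of $\beta$ to the union of the domains of its members. Then $m$ and $\mathcal N'$ define an active item that the function satisfies. This proves (7) in both cases.

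Number the items by distinct reals, and likewise the disjunctions. Define $I_{\mathcal N}$ as follows:

- $D(r)$ holds iff $r$ is the number of an active item;
- $E(r,s)$ holds iff disjunction $s$ is a conjunct of item $r$;
- $M_\gamma(s,\mathbf z,\mathbf w)$ holds iff $\gamma(\mathbf z;\mathbf w)$ is a disjunct of $s$;
- $f$ and $g$ are the same fixed function, which induces $a$ on every copy.

The first two requirements on a test hold, and $I_{\mathcal N}\models F_\Gamma$ because $f=g$. All the instances used are true at $a$. Therefore $(J,I_{\mathcal N})\models B$ iff $f^J$ satisfies the formula of an active item.

By Lemma 1(c), $I_{\mathcal N}$ is stable iff every function other than $g$ satisfies the formula of an active item. The words "other than $g$" can be omitted, because changing a function at $0$ affects no item. Now (7) gives the third requirement. ∎

Lemmas 4 and 6 show that $F_\Gamma$ has no $\mathcal R$-translation. This completes the proof of Theorem 3. ∎

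### A.5 Proof of Corollary 1

If all generating templates are equations, $\Gamma$ is independent by Proposition 1.

Otherwise, take an inequality among them. Turn $u_2,\dots,u_k$ into parameters and give them the value $0$. Take one unknown $x$ with $a(x)=0$. Consider the instances $a_1x\bowtie\xi$ for all $\xi>0$ if $\bowtie$ is $<$ or $\le$, and for all $\xi<0$ otherwise. They hold at $a$, none is valid, and together they cover. So $\Gamma$ is not independent. Theorem 3 applies in both cases. ∎

### A.6 Proof of Theorem 4

Let $F$ be $\forall x\,(B'\to q(x))$, where only $q$ is intensional and $B'$ is

$$\exists r\Big(D(r)\land\forall s\,\big(E^+(r,s)\to q(s)\big)\land\forall s\,\big(E^-(r,s)\to(q(s)\to\forall z\,q(z))\big)\Big).$$

This formula satisfies (F1). We construct a test in which $q$ holds everywhere. For $J<I_{\mathcal N}$ the set $q^J$ is a proper subset of $\mathbb R$. Hence $(J,I_{\mathcal N})$ satisfies $q(s)\to\forall z\,q(z)$ iff $s\notin q^J$.

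Identify the pairs $(i,n)\in V\times\mathbb N$ with distinct nonzero reals. Use the items of Case 1 of Lemma 6, reading $\mathcal P(i,n)$ as $(i,n)\in q^J$ and $\mathcal Q(i,n)$ as $(i,n)\notin q^J$. Let $D$ list the active items. Let $E^+$ and $E^-$ list the conjuncts of each item that are of the first and second kind, respectively. Then $(J,I_{\mathcal N})\models B'$ iff $q^J$ satisfies the formula of an active item.

Since $0$ is not used, the proper subsets of $\mathbb R$ realize all membership patterns on $V\times\mathbb N$. By the argument of Case 1 and Lemma 1(c), $I_{\mathcal N}$ is stable iff $\mathcal N$ has no solution. So $F$ has a test, and by Lemma 4 it has no $\mathcal R$-translation. ∎
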